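# Coordinate Descent for MAP Inference Can Take Exponential Time on Trees

Claude

*Autonomous unpublished manuscript*

Dual coordinate descent for MAP inference is smoothed to keep it from stopping at suboptimal points, and its known convergence rates deteriorate with the inverse temperature τ. Trees have no suboptimal fixed points, so we ask whether the method solves them in polynomial time at every τ. On chains it does, under cyclic and stochastic schedules, although the greedy schedule can be exponentially slower. On general trees it does not. We construct trees of maximum degree three on which every cyclic order of star updates needs $2^{\Omega(n)}$ sweeps in the worst case, both without smoothing and at all large τ. A $2^{O(n)}$ upper bound holds on every tree, independently of τ and of the number of labels. Moderate smoothing solves the same instances in polynomial time, so it can give an exponential speedup even where it is unnecessary for convergence.

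## 1 Introduction

A common way to find maximum a posteriori (MAP) assignments is to minimize the dual of a linear programming (LP) relaxation, one block of coordinates at a time (Werner, 2007). Such methods may stop short of the optimum. Meshi, Jaakkola and Globerson (2012, 2014) analyze the remedy of replacing each maximum by a soft-max with parameter τ. They prove $O(\tau/\epsilon)$ rates for greedy and stochastic schedules, and find the greedy one preferable. Later work gives rounding guarantees (Lee et al., 2020a), acceleration (Lee et al., 2020b) and rates for more general entropic LPs (Peyré, 2026). All these bounds diverge as $\tau\to\infty$.

On graphs with cycles this is unavoidable, since the limiting algorithm can get stuck. Trees, which dynamic programming solves in one pass, let us test whether that is the only obstacle. There, unsmoothed diffusion reaches the optimum, though possibly only in the limit (Savchynskyy, 2019). Voráček and Werner (2024) proved that max-sum diffusion reaches an ε-approximate fixed point on any graph in $O(1/\epsilon)$ sweeps, with a constant exponential in the number of table entries. Exponential lower bounds on acyclic models are known for local search over assignments (Kaznatcheev et al., 2020). We know of none for dual coordinate descent, and of no polynomial bound on trees that is uniform in τ.

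We show that no such bound exists for cyclic star updates (Theorem 4). Suboptimal labels can form a circuit that oscillates for exponentially many sweeps and keeps the two halves of a tree from agreeing. Průša and Werner (2015) encoded arithmetic in the optimal solutions of the LP, using graphs with cycles. Here the LP is trivial, and the arithmetic takes place in the iterates. We first prove upper bounds, which show that both the degree three and the order of the exponent are sharp.

## 2 MAP and the Star Update

Consider a tree on $n\ge2$ variables with at most $K$ labels each. Edges are denoted by $c$, degrees by $N_i$, and α ranges over variables and edges. The MAP problem is to maximize $f(x)=\sum_\alpha\theta_\alpha(x_\alpha)$. Dual variables δ define
$$\phi_i=\theta_i+\sum_{c\ni i}\delta_{ci},\qquad \phi_c=\theta_c-\sum_{i\in c}\delta_{ci},\qquad F_\tau(\delta)=\sum_\alpha\operatorname{smax}\phi_\alpha ,$$
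where $\operatorname{smax}v=\tau^{-1}\log\sum_xe^{\tau v(x)}$, or the maximum if $\tau=\infty$. Let $\mathrm{Gap}_\tau=F_\tau-\min F_\tau$. On a tree $\min F_\infty=\max f$ (Wainwright and Jordan, 2008). Moreover,
$$|\mathrm{Gap}_\tau-\mathrm{Gap}_\infty|\le 3n\log K/\tau. \tag{1}$$
For finite τ, put $\mu_\alpha\propto e^{\tau\phi_\alpha}$. The entries of $\nabla F_\tau$ are $\mu_i(x_i)-\mu_c(x_i)$.

The *star update* at $i$ minimizes $F_\tau$ over all $\delta_{ci}$ with $c\ni i$. Up to additive constants, which affect neither $F_\tau$ nor μ, it is
$$\delta_{ci}\leftarrow m_{ci}-\frac{\theta_i+\sum_{c'\ni i}m_{c'i}}{N_i+1},\qquad m_{ci}(x_i)=\operatorname*{smax}_{x_j}\big(\theta_c(x_i,x_j)-\delta_{cj}(x_j)\big), \tag{2}$$
where $c=\{i,j\}$. It replaces $\phi_i$ and the functions $\operatorname{smax}_{x_j}\phi_c$ by their average. Writing $\operatorname{osc}=\max-\min$, we have $\operatorname{osc}\delta_{ci}\le4\|\theta\|_\infty$ after an update. For finite τ, the same therefore holds at a minimizer.

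All runs start at $\delta=0$. A *round* is a stretch of updates that includes every variable. A cyclic sweep is a round, and the uniform stochastic schedule completes one in $O(n\log n)$ expected updates. The greedy schedule updates the star containing the gradient entry of largest magnitude.

**Lemma 1.** *Suppose that in $u$ updates at $\tau=\infty$, every maximum in (2) exceeds all competing entries by at least ρ. Then the same updates at finite τ give iterates within $2^uKe^{-\tau\rho}/\tau$ of these in the maximum norm.*

*Proof.* At the unsmoothed iterates, the two versions of (2) differ by at most $Ke^{-\tau\rho}/\tau$. Each update is 2-Lipschitz. □

## 3 Convergence Rates Independent of τ

Both results hold for $\tau\in(0,\infty]$. We prove them for finite τ, and the remaining case follows by taking limits.

### 3.1 Chains

**Theorem 2.** *On a chain, $\mathrm{Gap}_\tau\le16n\|\theta\|_\infty e^{-r/n^2}$ after any $r$ rounds.*

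*Proof.* We use a weighted maximum norm, as is standard for asynchronous iterations (Bertsekas and Tsitsiklis, 1989). Number the messages $s=1,\dots,2n-2$ along the chain, and let $e_s=\operatorname{osc}(\delta_s-\delta^*_s)$ for a minimizer $\delta^*$. The map $\delta_{cj}\mapsto m_{ci}$ is nonexpansive in osc. For odd $s$, an update therefore gives
$$e_s^{\rm new}\le\tfrac23e_{s+1}+\tfrac13e_{s-2}\quad(s>1),\qquad e_1^{\rm new}\le\tfrac12e_2 .$$
Even positions are symmetric.

The weights $w_s=2n^2-(s-n+\frac12)^2$ lie in $[n^2,2n^2]$. They satisfy $\frac23w_{s+1}+\frac13w_{s-2}=w_s-2$ and $\frac12w_2\le w_1-2$. Thus $\max_se_s/w_s$ never increases, and each round multiplies it by at most $1-n^{-2}$. Initially $e_s\le4\|\theta\|_\infty$, and always $\mathrm{Gap}_\tau\le\sum_se_s$. □

### 3.2 General Trees

**Theorem 3.** *On a tree, any $n$ consecutive rounds multiply $\mathrm{Gap}_\tau$ by at most $1-3^{-n}$.*

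*Proof.* We undo the updates from last to first. We maintain a connected set $A$ of variables, and locally consistent distributions $\nu_\alpha$ on $A$ and on the edges meeting it. Let Ψ be the sum over these α of
$$D_\alpha=\tau^{-1}\mathrm{KL}(\nu_\alpha\|\mu_\alpha)=\operatorname{smax}\phi_\alpha-\mathbb E_{\nu_\alpha}\phi_\alpha-H(\nu_\alpha)/\tau\ \ge0 .$$
Initially $A$ contains only the last updated variable and $\nu=\mu$, so $\Psi=0$.

Undoing an update in $A$ increases Ψ by exactly that update's improvement in $F_\tau$, by consistency of ν. An update neither in nor adjacent to $A$ has no effect.

Before undoing an update at $i\notin A$, joined to $A$ by an edge $c$, we add $i$ to $A$. Let $\nu_i$ be the marginal of $\nu_c$, and set $\nu_{c'}=\nu_i\,\mu_{c'}(\cdot\mid x_i)$ on the other edges at $i$. Since $i$ has just been updated, all marginals of μ at $i$ agree. Hence $D_{c'}=D_i\le D_c$, and Ψ grows by a factor of at most $1+N_i$.

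Each round enlarges $A$ until it contains every variable. Then Ψ is the difference between $F_\tau$ and the smoothed primal value of ν, so it bounds the gap at the start of the $n$ rounds. It is also at most $\prod_i(1+N_i)$ times the total improvement. This product is at most $3^n$, because the average degree is below two. □

## 4 Lower Bounds

### 4.1 Cyclic Block Minimization on Trees

**Theorem 4.** *There is $c_0>0$ such that, for infinitely many $n$, some tree with $n$ vertices and maximum degree three has the following property. For every cyclic order there is a model with $O(n)$ labels per variable, $O(n)$-bit rational weights and $\|\theta\|_\infty\le110n$, for which*
$$\mathrm{Gap}_\tau\ge\tfrac14\quad\text{throughout the first }2^{c_0n}\text{ sweeps, for every }\tau\in[2^n,\infty].$$

We first reduce the algorithm to a simpler recursion. A *coloring* assigns to each label of $i$ a color on each edge $c\ni i$, with every color of an edge used at both ends. Two labels are *matched* across an edge if their colors agree. An assignment is matched if this holds on every edge.

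The labels of $i$ with color κ on $c$ form a *class*. Given values $B_i(x)$, the *leader* of a class is its label of largest value, and this value is denoted by $\hat B_{ci}(\kappa)$. A *trajectory* is a sequence $B^0,\dots,B^T$ satisfying
$$(N_i+1)\big(B_i^{t+1}(x)-B_i^{t-1}(x)\big)=\sum_{c\ni i}J^t_{ci}(\text{color of }x\text{ on }c), \tag{3}$$
where $J^t_{ci}(\kappa)=\hat B^t_{cj}(\kappa)-\hat B^{t-1}_{ci}(\kappa)$ for $c=\{i,j\}$. It has *margin* ρ if every leader always exceeds the rest of its class by at least ρ.

**Lemma 5.** *Take a trajectory with $|B|\le4$ and margin $\rho\le1$, and any cyclic order. There are a model and integers $0\le h_i<n$ such that the unsmoothed algorithm has $\phi_i=B_i^{h_i+2s}$ after $s\le(T-n)/2$ sweeps. The maxima in (2) have margin ρ, and unmatched entries of $\phi_c$ stay at least 1 below all matched entries.*

*Proof.* As the graph is a tree, we can choose $h$ with $h_j=h_i+1$ whenever $i$ is adjacent to $j$ and precedes it. Give $i$ a counter that starts at $h_i$ and grows by two at each of its updates. When $i$ is due for an update with counter $t-1$, all its neighbors have counter $t$.

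We maintain two invariants. First, $\phi_i$ equals $B_i$ at the counter of $i$. Second, if the ends $i,j$ of $c$ have counters $t-1,t$, then on matched pairs of color κ,
$$\phi_c(x,y)=B_j^t(y)+B_i^{t-1}(x)-\hat B_{ci}^{t-1}(\kappa).$$
Define θ by these formulas at the initial counters, and give unmatched pairs the weight $-110n$.

Under the invariants, matched entries have magnitude at most 12. Any label $x_i$ extends to a matched assignment. Summing $\phi_\alpha-\theta_\alpha$ at this assignment over the side of $c$ containing $i$ gives $\delta_{ci}(x_i)$. Hence $\|\delta\|_\infty\le48n$, and unmatched entries are at most $-14n$.

It follows that $\max_y\phi_c(x,y)=B_i^{t-1}(x)+J^t_{ci}(\kappa)$. By (3), the update sets $\phi_i=B_i^{t+1}$. It turns the matched entries into $B_i^{t+1}(x)+B_j^t(y)-\hat B^t_{cj}(\kappa)$, which restores the invariants. □

**Proposition 6.** *There is $\gamma\in[0.9,1)$ such that the following holds for infinitely many $L$. Some colored tree with $28L+2$ vertices, all of degree one or three and with $O(L)$ labels, has a trajectory of length $T=\lfloor\gamma^{-(L-1)/2}\rfloor$ for which:*

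1. *$|B|\le4$, and $B^0,B^1$ are dyadic rationals with $O(L)$ bits;*
2. *the margin is at least $14^{-L}$;*
3. *every matched assignment $x$ has a vertex $i$ with $B_i^t(x_i)\le\max B_i^t-\frac13$ for all $t$.*

The proof is in the Appendix. Its starting point is that in (3), a label that does not lead its class receives the increment $J$ without influencing it. A vertex of degree three can add two such copied signals, which permits amplification.

We let the halves of a long path prefer opposite labels. Their disagreement at the center is exponentially small, and it sustains a small oscillation. Amplified copies of this oscillation make several versions of the losing label take turns as leader. Their maximum stays above their average, so the losing label looks better at each step toward the center. This keeps the central disagreement small.

*Proof of Theorem 4.* Apply Lemma 5 to this trajectory. The weights involve only $B^t$ with $t<n$, and (3) divides only by 2 or 4, so they have $O(n)$ bits. For any assignment,
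$$F_\infty(\delta)-f(x)=\sum_\alpha\big(\max\phi_\alpha-\phi_\alpha(x_\alpha)\big).$$
This is at least 1 if $x$ is unmatched, and at least $1/3$ otherwise. Thus $\mathrm{Gap}_\infty\ge1/3$ for $\lfloor(T-n)/2\rfloor=2^{\Omega(n)}$ sweeps.

For finite $\tau\ge2^n$, apply Lemma 1 with $u\le n2^L$ and $\rho=14^{-L}$. The smoothed iterates are within $1/\tau$ of the unsmoothed ones. Since $F_\infty$ is $4n$-Lipschitz in the maximum norm, (1) finishes the proof. □

### 4.2 Greedy Block Minimization on Chains

Theorem 2 does not bound the time that a schedule takes to complete a round. For the greedy schedule this matters.

**Theorem 7.** *For large ℓ and $\tau=2^\ell$, there is a binary chain with $n=2\ell$ and $\|\theta\|_\infty=3$ on which greedy star updates keep $\mathrm{Gap}_\tau\ge1/4$ for $\Omega(\tau/\log n)$ updates.*

*Proof.* Use labels $0,1$. Let $\theta_1(x)=x$, $\theta_n(x)=-x$ and $\theta_c(x,x')=-3\cdot\mathbf 1[x\ne x']$, with all other weights zero. Replay the first τ greedy choices without smoothing, and let $y_\alpha=\phi_\alpha(\mathbf 1)-\phi_\alpha(\mathbf 0)$.

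While the diagonal entries attain the maxima in (2), each update averages $y$ over a star. Thus $\sum y_\alpha=0$ and $\sum|y_\alpha|\le2$. Each $\delta_{ci}(1)-\delta_{ci}(0)$ is the change in a partial sum of $y$, and so has magnitude at most 2. By induction, the diagonal always wins with margin 1. By Lemma 1, the probability of label 1 under the true $\mu_\alpha$ is within $o(1/n)$ of $P_\alpha=1/(1+e^{-\tau y_\alpha})$.

Let $S$, initially 1, be the sum of $y_\alpha$ to the left of variable ℓ. While $S\ge1/2$, some $y_\alpha$ is at least $1/(2n)$ and another is negative. Two consecutive $P_\alpha$ then differ by at least $1/(5n)$, so two in the selected star differ by at least $1/(6n)$. That star therefore contains an entry at most $\eta=\log(6n)/\tau$, and an entry at least $-\eta$.

It follows inductively that $|y|\le\eta+2^{1-k}$ on variable $k\le\ell$ and on edge $\{k,k+1\}$, and symmetrically on the right half. Indeed, an update at $k\ge2$ produces a magnitude of at most $\eta+(2^{2-k}+2^{1-k})/3$.

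Only updates at ℓ change $S$, each by at most $2(\eta+4/\tau)$. So $S\ge1/2$ for $\Omega(\tau/\log n)$ updates. Both constant assignments are optimal, whence $\mathrm{Gap}_\infty\ge\frac12\sum|y_\alpha|\ge S$. Apply Lemma 1 and (1). □

### 4.3 Comparing Temperatures and Schedules

Moderate smoothing solves the models of Theorem 4 quickly, with the same cyclic order. Suppose a sweep improves $F_\tau$ by Δ. By the identity used for Theorem 3, each of its updates changes $\mu_c$ by at most $\tau\Delta$ in KL divergence. A gradient entry vanishes when its star is updated, and changes at most once more in the sweep. Pinsker's inequality gives $\|\nabla F_\tau\|_\infty\le\sqrt{\tau\Delta/2}$ at the end of the sweep.

Convexity and the bound on $\operatorname{osc}\delta_{ci}$ now give $\mathrm{Gap}_\tau\le8nK\|\theta\|_\infty\sqrt{\tau\Delta/2}$, as in the argument of Meshi et al. (2014). With $\tau=3n\log K/\epsilon$, we reach $\mathrm{Gap}_\infty\le2\epsilon$ in a number of sweeps polynomial in $n$, $K$ and $\|\theta\|_\infty/\epsilon$.

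The ranking of the schedules can also reverse. On the chain of Theorem 7, cyclic and stochastic updates reach constant accuracy in $O(n^3\log^2n)$ expected steps, while greedy updates need $2^{\Omega(n)}$.

## 5 Discussion

The worst-case number of cyclic sweeps, taken over all temperatures, is polynomial on chains and $2^{\Theta(n)}$ on trees of maximum degree three. This refers to constant accuracy and polynomially bounded weights. Having only optimal fixed points therefore does not make coordinate descent efficient.

Our construction uses a growing number of labels, and $c_0$ is very small, so it says little about typical running times. It also relies on the regular timing of a cyclic schedule. We leave open the stochastic schedule on trees, trees with a fixed number of labels, and the single-message diffusion update.

## Appendix: A Slow Trajectory

We prove Proposition 6. We first fix a large integer $p$, then γ close to 1, and finally let the odd integer $L$ grow. Put
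$$\omega=e^{2\pi\mathrm i/p},\qquad \xi=13^{-L},\qquad\eta=100^{-L},\qquad R=40L .$$
Note that $T\le2^L$.

### A.1 The Tree and Its Labels

The *spine* is a path $v_{-L},\dots,v_{-1},v_1,\dots,v_L$. For each $k$, add a *hub* with three *arms*. Each arm is a path of two edges, and the first ends at $v_k$. Attach leaves until all these vertices have degree three. This gives $28L+2$ vertices.

Begin with *base labels* $+,-$ on the spine and $0$ elsewhere. On spine edges, $\pm$ has color $\pm$. On other edges, all base labels have color 0. The *upper* labels are $+$ at $v_k$ for $k>0$, $-$ at $v_k$ for $k<0$, and all labels 0. The other base labels are *lower*.

**Wires.** Take a path of one or two edges, running from a *head* to a *tail*, with matched base labels on it. A *wire* adds one label at each vertex of the path. These labels share a new color on each path edge and have the colors of their base labels elsewhere. As an exception, the head label may *read* other wires, by taking their colors on its edges outside the path.

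We solve (3) under the following hypothesis, which is verified in A.5.

> **(H)** Upper labels lead all their classes. The lower base labels at $v_{\pm1}$ lead their classes on spine edges. The labels of a wire lead the classes of its new colors.

The *signal* of a wire at $(c,i)$ is $J^t_{ci}$ for its color, minus $J^t_{ci}$ for the color of its base. It has *amplitude* $I$ if it equals $\operatorname{Re}(Iz^{t-1})$, where $z\approx\omega$ is chosen in A.3.

Give the $m$-th label of a wire the value of its base label, minus a constant offset common to the wire, plus $\operatorname{Re}(w_mz^t)$. Let $I$ be the sum of the amplitudes read at the head, $m=0$. Subtracting the base label's equation from (3) leaves
$$4(z^2-1)w_m=\sum_{m'\sim m}(zw_{m'}-w_m)+I\cdot\mathbf 1[m=0]. \tag{4}$$
The terms $zw_{m'}-w_m$ are the amplitudes of the wire's own signals. Solving (4), a one-edge wire has amplitude $g_1I$ at its tail. A two-edge wire has $g_2I$ at its tail and $gI$ at its head, where
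$$g_1=\frac{4z}{16z^2-9},\qquad g_2=\frac{2z^2}{(4z^2-3)(8z^2-3)},\qquad g=\frac{3(1-2z^2)}{(4z^2-3)(8z^2-3)} .$$
At $z=1$ these equal $4/7$, $2/5$ and $-3/5$. In $|z|\ge1$, the solution of (4) is singular only at $\pm1$, where it has simple poles.

**Amplifiers.** A *gate* is a wire along an arm with its head at the hub. Call an amplitude *available* if it occurs at the hub on all three arms. Zero is available through color 0. If $I$ and $I'$ are available, three gates make $g(I+I')$ available, each reading the other two arms.

An *amplifier* at $v_k$ begins with a wire from $v_k$ to the hub, over upper labels, which reads an amplitude $I$ on a spine edge. Two levels of gates make $g^2g_2I$ available. Further gates multiply this by any polynomial $\Pi(g)$ built from 0 and 1 by the operation $(u,u')\mapsto g(u+u')$. A last gate on the first arm delivers $g_2^2g^2\Pi(g)I$ at $v_k$.

For an integer $0\le a<2^j$, the monomial $ag^j$ takes $O(j)$ operations, by the ladder of Montgomery (1987). With $a_r=\lfloor a2^{r-j}\rfloor$, compute the pair $a_rg^r,(a_r+1)g^r$ from the preceding pair, starting with $0,1$. If $0.55\le|g|\le0.65$, the moduli of all intermediate values sum to
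$$O(1+a|g|^j). \tag{5}$$
Horner's rule then gives $g^{j+1}$ times any polynomial with integer coefficients in $[0,2^j)$.

**Clock.** For $k\ge1$, let $W_k$ be a one-edge wire over $+$, from the preceding spine vertex to $v_k$. Let $W_{-k}$ be its mirror image over $-$. Every amplifier at $v_k$ reads $W_k$, as does the next clock wire outward.

The head of $W_{-1}$ lies at $v_1$ and reads an amplifier there with polynomial 1. The head of $W_1$ reads an amplifier at $v_{-1}$ with polynomial Π. This closes a feedback loop with gain
$$\Lambda=E\,\Pi(g),\qquad E=g_1^2g_2^4g^4 .$$
Cutting the input of $W_1$ leaves an acyclic network of wires.

**Rectifiers.** For $k\ge2$, replace the lower label at $v_k$ by $p$ copies. Each copy reads its own amplifier on the arm edge. For even $k$, the edge $\{v_k,v_{k+1}\}$ is *split*: the $l$-th copies at its ends share a color of their own. For odd $k$ it is *merged*: all copies keep the color $-$. Treat the left half symmetrically.

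### A.2 The Depth of the Lower Labels

Let $\gamma_1=1$, let $\gamma_k=\gamma^2$ for even $k$, and let $\gamma_k=\gamma$ for odd $k\ge3$. Given $d_1,\dots,d_L$, put $X_{kj}=d_k$ if $\{v_k,v_j\}$ is split, and $X_{kj}=\gamma_kd_k$ if it is merged. Put $X_{10}=d_1$ and $X_{01}=-d_1$.

**Lemma 8.** *There are $\lambda\in(\frac12,1)$ and $0<d_1\le\dots\le d_L=1$ such that*
$$4(\lambda^2-1)d_k=\sum_{j=k\pm1,\ j\le L}(\lambda X_{jk}-X_{kj})\qquad(1\le k\le L), \tag{6}$$
*with $12^{-L}\le d_1\le\gamma^{(L-1)/2}$ and $1-\lambda\le d_1/3$.*

*Proof.* Write the right side minus the left as $M(\lambda)d$. This matrix is tridiagonal, with positive entries beside the diagonal. Its largest eigenvalue is thus continuous in λ and has a positive eigenvector.

At $\lambda=1/2$ the diagonal is positive, and so is this eigenvalue. At $\lambda=1$ it is negative, since the entries of $M(1)d$ sum to $-2d_1$. Hence (6) has a positive solution for an intermediate λ. Scale it so that $d_L=1$.

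Summing (6) over $k>r$ gives
$$\lambda(X_{r+1,r}-X_{r,r+1})=(1-\lambda)\sum_{k>r}\Big(4(1+\lambda)d_k-\sum_jX_{kj}\Big)\ge6\lambda(1-\lambda).$$
For $r=0$ this says $1-\lambda\le d_1/3$. For $r\ge1$ it gives $d_{r+1}\ge d_r$ on split edges, and $d_{r+1}\ge d_r/\gamma$ on the $(L-1)/2$ merged edges. Finally, the left side of (6) is negative, so $\lambda X_{k+1,k}\le3d_k$ and $d_{k+1}\le12d_k$. □

In particular, $Td_1\le1$ and $\lambda^T\ge2/3$. Extend $d_k$ and $\gamma_k$ symmetrically to $k<0$.

### A.3 The Oscillator

We tune the loop to oscillate with multiplier almost $\lambda\omega$. The design is the classical one of negative feedback with a phase lag (Nyquist, 1932). Here we regard $g$, $E$ and Λ as functions of $s=z^2$.

On $|s|\ge1$, the modulus of $g$ attains its maximum $3/5$ only at $s=1$. Indeed, $|2s-1|/|4s-3|$ and $1/|8s-3|$ both decrease along the unit circle away from 1, and the maximum principle applies. Also,
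$$\psi_0(\zeta):=\log\frac{g(e^\zeta)}{g(1)}=-\tfrac{18}5\zeta+\tfrac{137}{25}\zeta^2+O(\zeta^3). \tag{7}$$
Thus for large $p$ and $s$ near $\omega^2$, the number $g$ is nonreal, $\operatorname{Re}g<0$ and $0.55\le|g|\le0.65$.

The relation $g^2-2(\operatorname{Re}g)g+|g|^2=0$ has positive coefficients. Every $y\in\mathbb C$ is therefore a nonnegative combination of two of $g^r,g^{r+1},g^{r+2}$, for any $r$. By (7), the sines of the angles between these are of order $1/p$, so the coefficients are $O(p|y||g|^{-r})$. Rounding them down leaves an error of at most $2|g|^r$. We call this *rounding $y$ at level $r$*.

**Lemma 9.** *Let $p$ be sufficiently large, independently of γ. For infinitely many $L$ there are a polynomial Π and a number $z$ with*
$$\Lambda(z^2)=1,\qquad|z-\lambda\omega|\le\eta,\qquad|1-\Lambda(Z^2)|=\Omega(T^{-2})\ \text{ for }|Z|\ge1+1/T .$$
*The polynomial takes $O(L)$ operations, with intermediate values bounded independently of $L$.*

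*Proof.* Continue arguments from $s=1$ to $s=\omega^2=e^{\mathrm i\vartheta}$, where $\vartheta=4\pi/p$. By (7) there is an odd $q\sim5\pi/(18\vartheta)$ with
$$\arg(-Eg^q)>-\pi\ge\arg(-Eg^{q+2}).$$
Hence $Eg^q(a+bg^2)=1$ at $\omega^2$ for some reals $a,b\ge0$. Since $q\vartheta^2\to0$ as $p\to\infty$, we have $a+b=\Theta((5/3)^q)$, with absolute constants.

At $s=(\lambda\omega)^2$ and for large $L$, the residual $1/(Eg^q)-\lfloor a\rfloor-\lfloor b\rfloor g^2$ has modulus below 2. Round it at level 0, round the remaining error at level 3, and continue in this way past level $R$. We obtain
$$\Pi=g^q\Big(\lfloor a\rfloor+\lfloor b\rfloor g^2+\sum_rb_rg^r\Big),\qquad |1-\Lambda(\lambda^2\omega^2)|=O(0.65^R),$$
with nonnegative integers $b_r=O(q)$. For large $p$ all coefficients are below $2^{q-1}$, so Horner's rule computes Π as claimed.

Pass to a subsequence of $L$ along which every $b_r$ stabilizes. Then Λ converges uniformly on a neighborhood of $|s|\ge1$ to
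$$\Lambda_\infty=(a+b)Eg^q\Big(\frac{a+bg^2}{a+b}+O\big(q(3/5)^q\big)\Big),\qquad\Lambda_\infty(\omega^2)=1 .$$
We claim that the only roots of $\Lambda_\infty=1$ in $|s|\ge1$ are $\omega^{\pm2}$, and that they are simple.

Any such root has $|g(s)|^q=\Omega((3/5)^q)$, so $s=e^\zeta$ with $\zeta\to0$ as $p\to\infty$. On a fixed disc about zero,
$$\psi(\zeta):=q^{-1}\log(-\Lambda_\infty(e^\zeta))=\psi_0(\zeta)+O(1/q).$$
For large $p$, the function ψ thus has an inverse χ on a fixed neighborhood of zero. This inverse is real on the real axis, and is close to $\psi_0^{-1}$ together with its derivatives.

The roots are the points $\zeta=\chi(\mathrm iy)$ with $y$ an odd multiple of $\pi/q$, and they are simple. By (7), $(\psi_0^{-1})''(0)>0$. The even function $\operatorname{Re}\chi(\mathrm iy)$ is therefore strictly concave near zero, and strictly decreasing in $|y|$. The root $\mathrm i\vartheta$ corresponds to $y=-\pi/q$, because $q\operatorname{Im}\psi(\mathrm i\vartheta)\to-\pi$. Its real part is zero, so all roots with larger $|y|$ have negative real part. This proves the claim.

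Now fix $p$. By Hurwitz's theorem, for large $L$ the function $1-\Lambda$ has simple zeros $z^2,\bar z^2$ with $z\to\omega$. Moreover,
$$\frac{s^2(1-\Lambda(s))}{(s-z^2)(s-\bar z^2)}$$
is bounded away from zero on a fixed neighborhood of $|s|\ge1$. Taking $s=(\lambda\omega)^2$ gives $|z-\lambda\omega|=O(0.65^R)\le\eta$. Taking $s=Z^2$ gives the last assertion. □

### A.4 Solving the Recursion

Give $W_1$ amplitude ξ at its tail. This is consistent because $\Lambda(z^2)=1$. Since $\frac12<|g_1|<1$, the amplitude of each $W_k$ at $v_k$ has modulus between $\Omega(2^{-L}\xi)$ and ξ.

Let $U_i^t$ be the value of the upper label at $i$. Give the $l$-th lower copy at $v_k$ the value
$$U_{v_k}^t-d_k^t+\operatorname{Re}(r_{kl}z^t).$$
At $v_{\pm1}$, omit the last term. If $\{v_k,v_{k'}\}$ is split and this copy reads amplitude $I_{kl}$, define $r$ by
$$(4z^2-3)r_{kl}-zr_{k'l}=I_{kl}. \tag{8}$$
These $2\times2$ systems have determinant $(z^2-1)(16z^2-9)$, which is bounded away from zero.

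We aim for $r_{kl}=A_k\omega^{-l}$, where $A_k=(1-\gamma_k)d_k$. This requires an input of size $O(A_k)$, and hence an amplifier gain $\Gamma=O(26^L)$. Round $\Gamma/(g_2^2g^3)$ at level $R$. The two coefficients are below $2^R$, since $1.1^{40}>26$. Two ladders and one addition give an amplifier with $O(L)$ wires, and
$$r_{kl}=A_k\omega^{-l}+O(\eta).$$
By (5), the numbers $|w_m|$ in this amplifier sum to $O(\xi+A_k)$, with a constant depending only on $p$.

For $t\le T$ we have $|z^t|\le2$ and
$$\operatorname{Re}(r_{kl}z^t)=A_k\lambda^t\cos\big(2\pi(t-l)/p\big)+O(T\eta). \tag{9}$$
The maximum over $l$ is thus $Q_k^t=A_k\lambda^t+O(T\eta)$. Put $Q^t_{\pm1}=0$.

Subtract the upper label's equation (3) from that of a lower label, and use (8). What remains is independent of $l$:
$$4(d_k^{t+1}-d_k^{t-1})=\sum_{v_j\sim v_k}\begin{cases}d_j^t-d_k^{t-1}&\text{(split edge)},\\ (d_j^t-Q_j^t)-(d_k^{t-1}-Q_k^{t-1})&\text{(merged edge)},\\ -d_j^t-d_k^{t-1}&\text{(central edge)}.\end{cases} \tag{10}$$
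Define $d^t$ by (10), starting from $d_k^0=d_k$ and $d_k^1=\lambda d_k$. If $Q_k^t$ were exactly $A_k\lambda^t$, then (6) would make $d_k\lambda^t$ the solution. When (10) is solved for $d_k^{t+1}$, the coefficients of the earlier values of $d$ have absolute sum 1. Errors therefore accumulate additively:
$$d_k^t=d_k\lambda^t+O(T^2\eta)=d_k\lambda^t+o(d_1). \tag{11}$$

The remaining equations are
$$(N_i+1)(U_i^{t+1}-U_i^{t-1})=\sum_{j\sim i}(U_j^t-U_i^{t-1}), \tag{12}$$
with the extra term $-d^t_{\mp1}$ on the right when $i=v_{\pm1}$. Start from $U^0=U^1=0$. This is an averaging recursion with forcing at most $d_1$ per step, so $|U_i^t|\le Td_1\le1$.

### A.5 Verifying the Leaders

It remains to choose the offsets. Assign each wire a band of width $2\xi+4\max_m|w_m|$, with its offset at the center. Measured downward from their base labels, its values stay in this band, at least ξ from either boundary.

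In each half, stack the bands of the clock wires in outward order, starting at depth zero. Below them, separately for each $k$, stack the wires of the amplifiers at $v_k$ in order of construction. The stack for $k$ has depth at most $C(L\xi+A_k)$, where $C$ depends only on $p$.

Now $A_k\le2(1-\gamma)d_k$ and $L\xi=o(d_1)$. Fixing $\gamma\ge0.9$ close enough to 1 makes this depth at most $d_k/4$. By (9) and (11), every lower label at $v_k$ lies below the upper label by at least
$$\gamma^2\lambda^td_k-o(d_1)\ge d_k/2 .$$

We can now check (H), with margin ξ.

- Each upper label exceeds all other labels at its vertex.
- A reader built over an upper label lies in a deeper band than the wire it reads.
- The other readers are the lower copies and the heads of $W_{\pm1}$. They have depth at least $d_k/2$, and read wires of depth at most $d_k/4$.
- The only label sharing a spine class with the lower base label at $v_{\pm1}$ is the head of $W_{\mp1}$, which lies below it.

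The remaining classes consist of lower copies. On split edges they are singletons. On merged edges, (9) gives margin at least $\frac23A_k(1-\cos(2\pi/p))-O(T\eta)\ge\xi$. We have thus constructed a trajectory with margin ξ and $|B|\le3$.

Give each spine label and spine color the sign of its base. Both spine colors of a label have its sign, so a matched assignment has constant sign along the spine. It therefore uses a lower copy at $v_L$ or at $v_{-L}$, whose depth is at least $d_L/2=1/2$.

### A.6 Rational Weights

Perturb $B^0$ and $B^1$ by at most ε, and continue by (3). While the deviation is below $\xi/4$, the leaders are unchanged and the deviation obeys a linear recursion. We show that this recursion keeps it below $2^{O(L)}\epsilon$ for $t\le T$.

The deviations $u^t$ of the differences between wire labels and their base labels form a closed, time-invariant system. Extend it to all $t\ge0$. The rational functions $\hat u(Z)=\sum_tu^tZ^{-t}$ satisfy (4) with $Z$ in place of $z$, and with extra sources $O(\epsilon|Z|^2)$ from the initial data. By Lemma 9, this system is nonsingular for $|Z|\ge1+1/T$.

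On the circle $|Z|=1+1/T$, the signals of a wire equal $g$, $g_1$ or $g_2$ times its input, plus $O(T\epsilon)$. These gains have modulus below 1. Each wire has at most two inputs, and the network with the loop cut has depth $O(L)$. Closing the loop costs a factor $O(T^2)$ by Lemma 9, and recovering $\hat u$ from the inputs costs $O(T)$. Thus $|\hat u|\le2^{O(L)}\epsilon$ on the circle, and Cauchy's estimate gives $|u^t|\le2^{O(L)}\epsilon$ for $t\le T$.

The other deviations decompose as in A.4. They are determined in turn by the recursion whose amplitude form is (8), by (10), and by (12). Each of these is nonexpansive in the maximum norm, with forcing from the preceding stage, and so costs a factor $O(T)$.

For a large constant $C'$, we may therefore round $B^0$ and $B^1$ to multiples of $2^{-C'L}$ while moving the whole trajectory by less than $\xi/4$. The margin remains at least $\xi/2\ge14^{-L}$, and the depths at the ends remain at least $1/3$. This proves Proposition 6. □
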